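\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\sgn}{\mathop{\rm sgn}}
\newcommand{\Z}{\mathbb{Z}}

\begin{document}

\title{Long Cycles and Universal Computation in a Noiseless\\ Gauge Neural Network with Slow Synapses}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Matsui's Z(2) gauge neural network updates neurons and synapses by the signs of their local fields, the synapses $\alpha$ times more slowly. We study this rule without noise. Synapses are held fixed between updates, and a variable is left unchanged when its field vanishes. Let the couplings satisfy $\lambda>0$, $1/g^2\ge0$ and $\lambda\neq4/g^2$, and let $\alpha$ be any integer above an absolute constant. On the $L^3$ torus with $L$ even and large, we construct orbits whose transient and period are both at least $2^{cL^2/\alpha}$. For $\lambda>4/g^2$ the period can be at least $2^{cL^3/\alpha}$, and the power $L^3$ is optimal. Deciding whether a given neuron ever flips is PSPACE-complete. These results follow from a simulation of any two-dimensional cellular automaton, valid when $\alpha$ is large enough for that automaton. With fixed synapses the period is at most two.
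\end{abstract}

\section{Introduction}

Matsui \cite{Matsui} turned the synapses of the Hopfield model \cite{Hopfield} into dynamical Z(2) gauge variables in order to describe learning. He assumed that neurons and synapses move toward a local minimum of a common gauge-invariant energy. For his Model I on the cubic lattice he proposed an explicit rule, Eq.(8) of \cite{Matsui}, in which a parameter $\alpha$ is the ratio of the two time scales. Two questions about this rule arise.\\

\noindent
(1) Does it relax, as the Hopfield rule does, to a fixed point or a short cycle?\\
\noindent
(2) Can one predict efficiently what it will do?\\

For fixed symmetric synapses both answers are yes. Parallel updating leads to period one or two \cite{GO}, and on the $L^3$ lattice with couplings $\pm1$ it does so in $O(L^3)$ steps \cite{GFP}. Prediction is therefore in P. It is P-complete in three dimensions \cite{Moore} and, by a recent result, in two \cite{MRW}.

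We show that no comparable theorem holds for Matsui's rule with slow synapses. We take the noiseless rule with the conventions of Sect.2, any sufficiently large integer $\alpha$, and any couplings $\lambda>0$, $1/g^2\ge0$ off the line $\lambda=4/g^2$. Suitable initial states then give exponentially long transients and cycles, and prediction is PSPACE-complete.

Complex behavior is known in other threshold networks. The closest result is the PSPACE-completeness of majority networks with block-sequential updating \cite{GMST}, where the graph and the order of updates are designed for each instance. A general theory of such schedules is given in \cite{RWT}. Universality results are also known for designed many-body couplings \cite{GM} and for planar majority rules with prescribed signed couplings \cite{GMPT}. Here the lattice, the energy and the schedule are given and translation invariant, the synapses are symmetric, and only the initial state is chosen. Later work on Matsui's model used Metropolis dynamics \cite{KMS} or studied phase structure \cite{TNM}. We know of no earlier result on the periods or the complexity of the original rule.

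Sect.2 recalls the model and fixes the conventions. Sect.3 states and proves the results. Sect.4 lists what remains open.

\section{Model I and its time evolution}

Let $L$ be even. A neuron $S_x=\pm1$ lives on each site of $(\Z/L\Z)^3$, and a synapse $J_{xy}=J_{yx}=\pm1$ on each link. We also write $J_{x\mu}=J_{x,x+\mu}$ for $\mu=1,2,3$. Let $F_\pi$ be the product of the four synapses around a plaquette $\pi$, and put $\kappa=1/g^2$. The energy is
\begin{equation}
E_{\rm I}=-\lambda\sum_{\langle xy\rangle}S_xJ_{xy}S_y-\kappa\sum_\pi F_\pi .
\end{equation}
Without noise and with unit time step, Eq.(8) of \cite{Matsui} reads
\begin{align}
S_x(t+1)&=\sgn\Big[\lambda\sum_{y\sim x}J_{xy}(t)S_y(t)\Big],\label{S}\\
J_{xy}(t+\alpha)&=\sgn\Big[\lambda S_x(t)S_y(t)+\kappa J_{xy}(t)\sum_{\pi\ni xy}F_\pi(t)\Big].\label{J}
\end{align}

Two conventions are needed to make this a definite dynamics. First, $\alpha$ is a positive integer, (\ref{J}) is applied at $t=0,\alpha,2\alpha,\dots$, and $J$ is constant on each interval $k\alpha\le t<(k+1)\alpha$. We call this interval the $k$-th \emph{epoch}. Second, a variable whose field vanishes keeps its value. Throughout we assume
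\begin{equation}
\lambda>0,\qquad \kappa\ge0,\qquad \lambda\neq4\kappa. \label{couplings}
\end{equation}

The dynamics commutes with the gauge transformations $S_x\to V_xS_x$, $J_{xy}\to V_xJ_{xy}V_y$. The variables $U_{xy}=S_xJ_{xy}S_y$ determine the state up to such a transformation. The \emph{transient} $t_0\ge0$ and the \emph{period} $\Pi\ge1$ of an orbit are the least integers with $U(t+\Pi)=U(t)$ for all $t\ge t_0$. Thus motion along a gauge orbit is not counted. Since $U(k\alpha)$ determines all later values of $U$, every orbit satisfies
\begin{equation}
t_0+\Pi\le\alpha\,2^{3L^3}. \label{upper}
\end{equation}

\section{Universal computation with slow synapses}

By a cellular automaton $G$ we mean a nearest-neighbor rule on the square lattice whose finitely many states are coded by bit strings. It acts on an $n\times n$ array, and cells outside the array are read as zero.

\begin{theorem}\label{sim}
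For every $G$ there are positive constants $\alpha_G,c_G$ and an integer $\ell$ with the following property. Assume (\ref{couplings}), $\alpha\ge\alpha_G$, $L$ even and $1\le n\le c_GL/\sqrt\alpha$. For every configuration $X$ of the $n\times n$ array there is an initial state of (\ref{S}), (\ref{J}) such that, for all $k\ge0$, the values of $U(4\alpha\ell k)$ on a fixed set of links display the bits of $G^k(X)$. If $\lambda>4\kappa$, then $\lfloor L/8\rfloor$ arrays with separately chosen configurations can be run at once.
\end{theorem}

\begin{theorem}\label{main}
There are absolute constants $\alpha_0,c,C>0$ such that the following hold for the dynamics (\ref{S}), (\ref{J}) under (\ref{couplings}), for every integer $\alpha\ge\alpha_0$.
\begin{itemize}
\item[(a)] For every even $L\ge C\alpha$ there is an orbit with $t_0\ge2^{cL^2/\alpha}$ and $\Pi\ge2^{cL^2/\alpha}$.
\item[(b)] If $\lambda>4\kappa$, this orbit can be chosen with $\Pi\ge2^{cL^3/\alpha}$.
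\item[(c)] For fixed $\lambda,\kappa,\alpha$, it is PSPACE-complete to decide, given an even $L$, an initial state and a site $x$, whether $S_x$ ever changes.
\end{itemize}
\end{theorem}

By (\ref{upper}), the power $L^3$ in (b) is optimal for each fixed $\alpha$. Table 1 compares the results with the case of fixed synapses.

\begin{center}
Table 1. Worst-case behavior. The last two rows assume the conditions of Theorem \ref{main}.\\[3pt]
\begin{tabular}{|c|c|c|c|}
\hline
Regime & Period & Transient & Does $S_x$ ever flip?\\ \hline
Fixed synapses & $\le2$ & $O(L^3)$ & in P\\ \hline
$0<\lambda<4\kappa$ & $\ge2^{cL^2/\alpha}$ & $\ge2^{cL^2/\alpha}$ & PSPACE-complete\\ \hline
$\lambda>4\kappa$ & $\ge2^{cL^3/\alpha}$ & $\ge2^{cL^2/\alpha}$ & PSPACE-complete\\ \hline
\end{tabular}
\end{center}

The idea is to draw a machine in the set of neurons that disagree with the pattern stored in the synapses. During an epoch the neurons relax and erase the whole machine, except for some marked sites. The synaptic update then restores everything that was erased and toggles the marked sites.

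\subsection{Reduction to the majority rule}

Let $M_D$ be the majority map on subsets of the $D$-dimensional lattice, $D=2,3$. We call the sites of the subset \emph{live} and the others \emph{dead}. A live site survives if and only if it has at least $D$ live neighbors. A dead site is born if and only if it has at least $D+1$. With $\triangle$ denoting symmetric difference, put
\begin{equation}
\Phi_D(A)=A\,\triangle\,M_D^\alpha(A). \label{Phi}
\end{equation}

We use two families of initial states.\\

\noindent
- If $\lambda>4\kappa$, let $D=3$. Take $J\equiv1$, and let $S_x=-1$ exactly on a set $A_0$.\\

\noindent
- If $\lambda<4\kappa$, let $D=2$. Take $J_{x1}=J_{x2}=1$ and $J_{x3}=(-1)^{x_1+x_2+x_3}$, and let $S_x=-1$ exactly when $(x_1,x_2)\in A_0$. In this case we identify sets that do not depend on $x_3$ with planar sets.

\begin{lemma}\label{reduce}
Put $\rho^0\equiv1$, $\rho^{k+1}=S(k\alpha)$ and $A_k=\Phi_D^k(A_0)$. Then
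\begin{equation}
\{x:S_x(k\alpha+t)\neq\rho^k_x\}=M_D^t(A_k),\qquad 0\le t\le\alpha. \label{live}
\end{equation}
On a link in one of the first $D$ directions, $U(k\alpha)=-1$ if and only if exactly one end lies in $A_k$.
\end{lemma}

\begin{proof}
We show by induction on $k$ that (\ref{live}) holds at $t=0$, and that in the $k$-th epoch $J_{xy}=\rho^k_x\rho^k_y$ in the first $D$ directions. For $D=2$ we also show that $S$ does not depend on $x_3$ and that $J_{x3}=(-1)^{k+x_1+x_2+x_3}$. The initial states give these statements at time $0$.

For $D=2$ the two vertical terms in (\ref{S}) cancel, so $S$ stays independent of $x_3$. In both cases, then, $\rho^k_xS_x$ is replaced by the majority of $\rho^k_yS_y$ over its $2D$ neighbors, and is kept at a tie. This gives (\ref{live}) for all $t\le\alpha$. The patterns $\rho^{k+1}$ and $S((k+1)\alpha)$ differ from $\rho^k$ on $A_k$ and $M_D^\alpha(A_k)$ respectively. Hence they differ from each other on $A_{k+1}$.

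It remains to update the synapses. If $\lambda>4\kappa$, the first term of (\ref{J}) decides the sign, so the new synapse is $\rho^{k+1}_x\rho^{k+1}_y$.

If $\lambda<4\kappa$, then $F_\pi=1$ on horizontal plaquettes and $F_\pi=-1$ on vertical ones. A horizontal link lies in two of each kind. The second term of (\ref{J}) therefore vanishes, and the new synapse is again $\rho^{k+1}_x\rho^{k+1}_y$. A vertical link has the field $\lambda-4\kappa J_{x3}$, so it changes sign.

The statement about $U$ follows from $U_{xy}=(\rho^k_xS_x)(\rho^k_yS_y)$.
\end{proof}

We now construct orbits of $\Phi_2$ and $\Phi_3$. We work on the infinite lattice and place a finite part on the torus at the end.

Call $W\subset\Z^2$ \emph{thin} if no site outside $W$ has more than two neighbors in $W$. We use three elementary facts.
\begin{itemize}
\item[(T1)] If $W$ is thin, $M_2$ deletes the sites of $W$ with at most one neighbor in $W$ and creates none. The result is thin.
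\item[(T2)] If $W$ is thin, $M_3(W\times\{0,1\})=M_2(W)\times\{0,1\}$. Indeed, each live site gains exactly one live neighbor, and no dead site has more than two.
\item[(T3)] If a thin set induces a forest, a site survives $h$ steps if and only if it is the midpoint of a path with $2h$ edges. This follows from (T1) by induction on $h$.
\end{itemize}

\subsection{Reading a bit}

A bit $\xi\in\{0,1\}$ is stored at a \emph{data site} $d=(13,0)$, which is initially live if and only if $\xi=1$. It is surrounded by the following live sites, which form a \emph{reader} (Fig.\ref{fig1}).

\begin{center}
\begin{tabular}{lll}
arms & {\tt A} & $(13,\pm j)$, $j\ge1$\\
props & {\tt P} & $(14,\pm1)$\\
stem & {\tt s} & $(i,0)$, $1\le i\le12$\\
seeds & {\tt *} & $(0,\pm1)$\\
rails & {\tt R} & $(i,\pm2)$, $1\le i\le6$\\
outputs & {\tt O} & $(7,\pm j)$, $j\ge2$\\
timers & {\tt T} & $(8,\pm2)$, $(9,\pm2)$, and $(10,\pm j)$ for $2\le j\le6$
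\end{tabular}
\end{center}

\begin{figure}[ht]
\centering
\begin{minipage}{0.56\linewidth}
\begin{verbatim}
j=7   . . . . . . . O . . . . . A .
j=6   . . . . . . . O . . T . . A .
j=5   . . . . . . . O . . T . . A .
j=4   . . . . . . . O . . T . . A .
j=3   . . . . . . . O . . T . . A .
j=2   . R R R R R R O T T T . . A .
j=1   * . . . . . . . . . . . . A P
j=0   . s s s s s s s s s s s s d .
\end{verbatim}
\end{minipage}
\caption{The upper half of the reader, columns $0\le i\le14$. The lower half is its mirror image.\label{fig1}}
\end{figure}

For $D=3$ we put a copy of this pattern, with the same $\xi$, in each of the layers $x_3=0,1$. We also add the \emph{caps}
\begin{equation}
\big(K\times\{-2,-1,2,3\}\big)\cup\big(\{d\}\times\{-1,2\}\big),
\end{equation}
where $K$ consists of the two 13-site paths $(1,\pm1),\dots,(11,\pm1),(11,\pm2),(11,\pm3)$. The caps do not depend on $\xi$.

\begin{lemma}\label{read}
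After 12 steps of $M_2$, the live sites are $d$, the arms, and the output sites $(7,j)$ with $|j|\ge7-\xi$. After 12 steps of $M_3$, the three-dimensional reader becomes this set times $\{0,1\}$. In both cases the site $(7,1)$ (in layer $0$ if $D=3$) is live at some time during these steps if and only if $\xi=1$.
\end{lemma}

Thus the arms end up joined through $d$ for either value of $\xi$. The bit survives only in the lengths of two detached outputs.

\begin{proof}
Let $D=2$ and put $\theta=6+\xi$. We claim that the live sites at time $t\ge1$ are the following.
\begin{itemize}
\item[(i)] The site $d$ and the arms.
\item[(ii)] The stem sites $(i,0)$ with $t<i\le12$ if $\xi=1$, or with $t<i<13-t$ if $\xi=0$.
\item[(iii)] The rail sites with $i>t$, and each timer with $t$ sites removed from its free end.
\item[(iv)] The output sites $(7,j)$ with $|j|>t-\theta$.
\item[(v)] The two \emph{heads} $(t,\pm1)$, if $t\le\theta$.
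\item[(vi)] The site $(t-1,0)$ if $t\le\theta+1$, and the site $(14,0)$ if $t=\xi=1$.
\end{itemize}

At time $0$ the dead sites with three live neighbors are $(1,\pm1)$, $(0,0)$, and either $d$ (if $\xi=0$) or $(14,0)$ (if $\xi=1$). The sites that die are the seeds, the props, $(1,0)$, $(1,\pm2)$, $(10,\pm6)$, and also $(12,0)$ if $\xi=0$. The props keep $(13,\pm1)$ alive for this step. This gives the claim for $t=1$. Assume it at time $t$.

\emph{Births.} The listed set without the heads is thin, so only a neighbor of a head can be born. Let $t\le\theta$ and consider the four neighbors of $(t,1)$. The site $(t-1,1)$ has two live neighbors, and so has $(t,2)$ when it is dead. The site $(t,0)$ touches both heads and $(t-1,0)$, so it is born. The site $(t+1,1)$ is born if and only if $(t+1,0)$ and $(t+1,2)$ are both live. This holds for $t\le5$. For $t=6$ it holds exactly when $\xi=1$, by (ii). For $t=7$ it fails, because the seven sites of the timer are gone. This gives (v) and (vi) at time $t+1$.

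\emph{Deaths.} The sites in (v) and (vi) have at most one live neighbor, so they die. They touch the sites in (i)--(iv) in only two cases: $(14,0)$ touches $d$, and the heads touch $(7,\pm2)$ when $t=\theta=7$. The first contact has no effect. Apart from the second, the set (i)--(iv) loses exactly its sites of degree at most one. The sites $(7,\pm2)$ first have degree one in that set at $t=7$, and the heads keep them alive for one more step exactly when $\theta=7$. This proves the claim, and $t=12$ gives the planar statement.

Now let $D=3$. Let $K_t$ be $K$ with $t$ sites removed from each end of each path. We claim that at time $t\ge1$ the layers $0,1$ contain (i)--(v), the layers $-2,-1,2,3$ contain $K_t$, and all other layers are empty.

No site of $K_t$ lies over a live site of layer $1$. Hence the caps over $K$ shrink as in (T2). The caps at $d$ die in the first step. A dead site outside the layers $0,1$ has at most two live horizontal neighbors and one live vertical neighbor, so it stays dead.

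A live site in layer $0$ or $1$ has its copy as its only live vertical neighbor. The one exception is $d$ at time $0$, which survives in any case. So survival follows the planar rule, in which (vi) played no part.

A dead site in these layers needs four live horizontal neighbors, or three and a cap. Since (vi) is absent, the sites $(t,0)$ and $(14,0)$ have at most three live horizontal neighbors. They have no cap and are not born. The other planar births are those of $d$ at time $1$ and of $(t+1,\pm1)$ at time $t+1\le\theta$. Each of these sites has a live cap one step earlier, because $(t+1,\pm1)\in K_t$ for $t\le6$. So they are born. This proves the claim, and $K_t$ is empty for $t\ge7$.
\end{proof}

The motion of a head along a channel is related to the trough wires of Moore \cite{Moore}. His walls are permanent, whereas ours must disappear as the signal passes.

\subsection{Writing a bit}

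A \emph{toggle network} is a collection of bits $\xi_v$, each with two \emph{conditions} $f_v$ and $g_v$. A condition is the constant $1$, a bit, or the OR of two bits. Each bit occurs at most twice among all the conditions. All bits are updated together by
\begin{equation}
\xi_v'=\xi_v\oplus(f_v\wedge g_v). \label{toggle}
\end{equation}

We draw a bit as a vertex with four ports in the cyclic order arm, output, output, arm. Each arm represents one condition. It is joined to a free end for the constant $1$, to an output for a single bit, or through a branch point to two outputs for an OR. Unused outputs run to free ends.

The network is \emph{admissible} if this drawing has no crossings, and the bits have two colors such that every bit in a condition of $v$ has the color opposite to $v$. We also require the colored drawing to be periodic in two directions, with finitely many bits per period.

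\begin{lemma}\label{write}
Fix an admissible network. For every sufficiently large $\alpha$ there are sites $d_v\in\Z^2$ and a set $H$ not containing them, periodic with period $s=O(\sqrt\alpha)$, such that $A(\xi)=H\cup\{d_v:\xi_v=1\}$ satisfies
\[
\Phi_2(A(\xi))=A(\xi')\qquad\text{for every }\xi .
\]
The same identity holds for $\Phi_3$ if $A(\xi)$ is replaced by $A(\xi)\times\{0,1\}$ together with the caps.

Both identities also hold for a finite part of the network, with $H$ cut down accordingly. Here we require that a deleted bit enters a remaining condition only through an OR with a remaining bit. It is then read as $0$.
\end{lemma}

\begin{proof}
Put $h=\alpha-12$. We replace each vertex by a reader with data site $d_v$, and each edge by a lattice path. In its own coordinates, each reader is alone in the box $|i|,|j|\le50$, where its arms and outputs run straight. Away from the readers, the paths are to form a thin set with no contacts other than the branch points. We require two conditions on lengths measured along the paths.
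\begin{itemize}
\item[(L1)] A constant arm of $v$ ends at distance $\alpha$ from $d_v$.
\item[(L2)] If an output feeds an arm of $v$, its site $(7,\pm6)$, in the coordinates of its own reader, is at distance $h$ from $d_v$.
\end{itemize}

To arrange this, take a periodic rectilinear version of the drawing with integer coordinates, and magnify it by the least even integer $m\ge10\sqrt\alpha$. Put $d_v$ at the vertex $v$. If $\alpha$ is odd, shift the data sites of one color by one lattice unit. Join the ports of each reader to its edges inside a box of bounded size. All paths now have length $O(m)$, which is less than $h$ for large $\alpha$.

The sites $(7,\pm6)$ and $(13,0)$ lie on the same sublattice. By the coloring, each distance in (L2) is therefore congruent to $h$ modulo $2$. In (L1) we fix the parity by moving the free end.

Each distance in (L1) and (L2) includes an edge that belongs to no other, namely the edge at its output or free end. On this edge choose a segment that had unit length before magnification. Beside its middle fifth there is an empty square of side $m/5$, and these squares are well separated. In the square, give the path rectangular teeth of width $3$, spaced $3$ apart. A tooth of height $e$ adds $2e$ to the length and keeps the set thin. For large $m$ we can thus add any even length up to $m^2/100\ge\alpha$. This achieves (L1) and (L2) periodically. Let $H$ be the resulting set without the data sites.

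Now apply $M_2$ to $A(\xi)$. During the first 12 steps a site is influenced only by initial data within distance 12. It therefore evolves either as in Lemma \ref{read} or as in (T1). At time 12 the live set is a thin forest. Its components are the unused outputs, which have fewer than $h$ sites, and one tree for each $v$.

In the tree of $v$, the site $d_v$ has degree two. Each leaf comes from a constant or from a bit $\xi_u$ in a condition of $v$. By (L1), (L2) and Lemma \ref{read}, its distance from $d_v$ is $h$ for a constant and $h-1+\xi_u$ for a bit.

Apply (T3) to the remaining $h$ steps. From a site other than $d_v$, every path leading away from $d_v$ has fewer than $h$ edges, so that site dies. The site $d_v$ survives if and only if both of its branches contain a leaf at distance $h$. The unused outputs vanish. Hence
\begin{equation}
M_2^\alpha(A(\xi))=\{d_v:f_v\wedge g_v=1\},
\end{equation}
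and (\ref{Phi}) gives the first identity. For $D=3$, Lemma \ref{read} and (T2) give the same sets times $\{0,1\}$ from time 12 on.

For a finite part, remove the deleted readers and the paths that feed them. Cut any output left unused at the boundary of its box. Also remove each branch that comes from a deleted output, up to but not including its branch point. The same argument applies.
\end{proof}

\subsection{Gates and cellular automata}

A toggled bit remembers its past, so we need a way to reset it. A \emph{unit} consists of three bits $p,q,r$ with inputs $a,b$:
\begin{equation}
p'=p\oplus\big((q\vee a)\wedge b\big),\qquad q'=q\oplus p,\qquad r'=r\oplus p. \label{unit}
\end{equation}
The input $a$ may be absent, and is then read as $0$. The input $b$ may be the constant $1$. Note that $q\oplus r$ is conserved and that both outputs of $r$ are free. The unit has a plane drawing, with $q$ on a loop from one output of $p$ to the adjacent arm.

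A \emph{gate} consists of three units, connected by
\begin{equation}
b_1=b_2=1,\qquad a_3=r_1,\qquad b_3=r_2,
\end{equation}
and started with $r_1=q_1$, $r_2=\neg q_2$ and $r_3=q_3$. Its output is $r_3$, which may be used twice. Its inputs $a_1,a_2$ are outputs of gates, or absent. The gate can be drawn in a disk with terminals in the cyclic order $a_1$, $a_2$, output, output, or in the mirror order. Give the bits $p$ one color and the bits $q,r$ the other. Then every doubly periodic plane network of gates, with finitely many gates per period, is admissible.

Suppose that all gates are in the state in the first row of Table 2, each with its own output value $w$. Consider a gate whose inputs have the values $u,v$ at that moment. The other rows follow from (\ref{unit}), because all gate outputs vanish in the three middle rows.

\begin{center}
Table 2. Four epochs of a gate, with $w'=u\wedge\neg v$.\\[3pt]
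\begin{tabular}{|c|c|c|c|}
\hline
Epoch & $(p_1,q_1)$ & $(p_2,q_2)$ & $(p_3,q_3)$\\ \hline
$0$ & $(0,0)$ & $(0,0)$ & $(w,w)$\\ \hline
$1$ & $(u,0)$ & $(v,0)$ & $(0,0)$\\ \hline
$2$ & $(u,u)$ & $(v,v)$ & $(0,0)$\\ \hline
$3$ & $(0,0)$ & $(0,0)$ & $(w',0)$\\ \hline
$4$ & $(0,0)$ & $(0,0)$ & $(w',w')$\\ \hline
\end{tabular}
\end{center}

Call four epochs a \emph{tick}. If $\tau$ counts ticks, every gate obeys
\begin{equation}
w(\tau+1)=u(\tau)\wedge\neg v(\tau). \label{gate}
\end{equation}

\begin{proof}[Proof of Theorem \ref{sim}]
A gate without $v$ is a delay, and it can split a signal in two. A delay fed by one of its own outputs, and started at $1$, supplies the constant $1$. Thus (\ref{gate}) gives NOT, AND and NAND in the plane. Two wires can be crossed by a planar acyclic circuit of NAND gates \cite{Goldschlager,McColl}. After its internal paths are given equal delays, this circuit acts on arbitrary streams of bits as two independent delay lines.

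Assign a square of the plane to each cell of $G$. In the square, place one delay gate for each bit of the cell's state, and call these gates \emph{registers}. Add a circuit that sends the state to the four neighboring squares, receives their states, evaluates the rule of $G$ and returns the result to the registers. Use the same drawing in every square, and replace its crossings as above. Finally insert delays so that every route from a register to the next register takes the same number $\ell$ of ticks. Here a crossing is regarded as two separate wires.

Keep an $n\times n$ array of squares. A wire from a deleted square enters a condition $q\vee a$, so Lemma \ref{write} applies and the wire is read as zero. Start the registers at $X$. Give every other gate the value it has when the circuit is evaluated on $X$. The network then behaves as if the registers had held $X$ at all earlier ticks. At tick $\tau$ they therefore hold
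\begin{equation}
G^{\lceil\tau/\ell\rceil}(X). \label{registers}
\end{equation}

The construction, with an empty margin, fits in a square of side $(n+2)s$. Since $s=O(\sqrt\alpha)$, this is at most $L$ when $c_G$ is small enough. Lemmas \ref{reduce} and \ref{write} turn it into an orbit of (\ref{S}), (\ref{J}). At the start of each epoch, $U=2\xi_v-1$ on the link between $d_v$ and the stem of its reader.

For $D=3$ all activity stays in the six layers $-2\le x_3\le3$. Copies placed eight layers apart are separated by two empty layers, so they evolve independently.
\end{proof}

\subsection{Long cycles and prediction}

A Turing machine on a tape of $N=n^2$ cells is run by a fixed automaton $G$ on the $n\times n$ array. The tape follows a path through the array, and each cell records the directions of its two tape neighbors. We use Theorem \ref{sim} for just two machines, so the constants are absolute.

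\begin{proof}[Proof of Theorem \ref{main}]
(a) The first machine has two tracks, which hold $N$-bit integers $z$ and $Q-1$. In each round it replaces $z$ by $z-1$ if $z>0$, and by $Q-1$ if $z=0$. It does so by complete sweeps of the tape, so all rounds have the same length.

Take $n=\lfloor c_GL/\sqrt\alpha\rfloor$. For $L\ge C\alpha$ with $C$ large, $N\ge c_G^2L^2/(4\alpha)$. Start from $z=2^N-1$, and let $Q$ be a prime with $2^{N/2}\le Q\le2^{N-1}$.

Let $z_k$ be the value after $k$ rounds. The values with $k<2^{N-1}$ never recur, and the sequence eventually has least period $Q$. By Theorem \ref{sim}, there is an integer $\Delta\ge1$ such that $z_k$ is a fixed function of $U(k\Delta)$. Hence $z_{k+\Pi}=z_k$ whenever $k\Delta\ge t_0$. It follows that
\[
t_0\ge2^{N-1},\qquad Q\mid\Pi .
\]
This proves (a).

(b) We use the standard device of coprime periods (see, e.g., \cite{RWT}). Put $B=\lfloor L/8\rfloor$. If $C$ is large, then $B\le N/2-1$. Bertrand's postulate gives primes $Q_i$ with $2^{N-1-i}<Q_i<2^{N-i}$ for $1\le i\le B$. Run $B$ counters with these primes at once. Each $Q_i$ divides $\Pi$, so
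\[
\Pi\ge Q_1\cdots Q_B\ge2^{BN/2}\ge2^{cL^3/\alpha}.
\]

(c) There are $2^{4L^3}$ states $(S,J)$. It suffices to simulate that many epochs, which takes polynomial space.

For hardness, fix a deterministic linear-space machine whose acceptance problem is PSPACE-complete. Such a machine exists by padding. Let it mark its first tape cell if and only if it accepts, and let this mark be one bit of the cell's code. For a given input, choose $n$ large enough for the tape, and an even $L=O(n)$ allowed by Theorem \ref{sim}. For fixed $\alpha$, the initial state constructed above is computable in polynomial time.

Let $v$ be the bit $q_3$ of the register that holds the mark. By Table 2 and (\ref{registers}), $\xi_v=1$ in some epoch if and only if the machine accepts. Let $x$ be the site $(7,1)$ of the reader of $v$, in the layer $x_3=0$. It is dead at the start of every epoch, and no site is born after the twelfth step of an epoch. By Lemma \ref{read}, it becomes live during an epoch exactly when $\xi_v=1$. By (\ref{live}), $S_x$ changes at some time if and only if the machine accepts.
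\end{proof}

\section{Summary and outlook}

We collect the conclusions and their limits.\\

\noindent
- For large integer $\alpha$ and the couplings (\ref{couplings}), the noiseless rule need not reach a local minimum of $E_{\rm I}$. Its transients and periods have no polynomial bound. Unless ${\rm P}={\rm PSPACE}$, no polynomial-time algorithm decides whether a neuron ever flips.\\

\noindent
- For $\lambda>4\kappa$ and each fixed $\alpha\ge\alpha_0$, the longest period is $2^{\Theta(L^3)}$. For $\lambda<4\kappa$ our neurons do not depend on $x_3$, and a gap remains between the exponents $L^2$ and $L^3$. The same gap remains for transients in both regimes.\\

\noindent
- Small $\alpha$, in particular $\alpha=1$, and the line $\lambda=4\kappa$ are not covered. We have not estimated $\alpha_0$.\\

\noindent
- The proof uses the tie convention of Sect.2 and the time arguments in Matsui's rule, where the new synapses are computed from the start of the epoch. If they were computed from its end, a network with $\lambda>4\kappa$ would be in a ground state after one epoch. Lemma \ref{reduce} shows how this lag restores what the neurons have erased.\\

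\noindent
- Our initial states are specially prepared. The behavior of random initial states, and the effect of weak noise, remain open.

\end{document}
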